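\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short convergence proof for decentralized Riemannian\\ natural gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized Riemannian natural gradient descent (DRNGD) method of Hu, Deng, Li and Li comes with an $\mathcal{O}(1/K)$ stationarity theorem, whose proof rests on the analyses of two earlier papers. We give a short proof that imports no result. It measures disagreement by the largest distance between two agents, which the polar retraction cannot increase, and it never follows the motion of a manifold mean. The rate then follows from three scalar inequalities. The proof allows every consensus step size in $(0,1]$, and its constants do not depend on the number of agents. It covers the Stiefel manifold, and it covers the Grassmann manifold when the consensus term is projected onto the Stiefel tangent space. This qualification cannot be dropped: with the horizontal projection in the consensus term, we show that the Grassmann statement is false, even when all agents start at the same point.
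\end{abstract}

\section{Introduction}
Consider a network of $N$ agents that jointly solve
\begin{equation}\label{prob}
\min_{\Theta\in\calM}\ \varphi(\Theta):=\frac1N\sum_{i=1}^N f_i(\Theta),
\end{equation}
where $\calM$ is the Stiefel manifold $\St(n,d)$ or the Grassmann manifold $\Gr(n,d)$, and $f_i$ is the average negative log-probability of the samples held by agent $i$. In the DRNGD method of \citet{hu2023}, each agent keeps its own iterate, tracks the global gradient, and preconditions the tracked gradient by a Kronecker-product approximation of the Riemannian Fisher information matrix (RFIM). For a small step size $\beta$, Theorem~1 of that paper bounds the best squared consensus error in $K$ iterations by $\mathcal{O}(\beta/K)$ and the best squared gradient norm by $\mathcal{O}(1/(\beta K))$. The purpose of this note is to prove these bounds by elementary means.

\subsection{Literature review}
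The argument of \citet{hu2023} adapts the analysis of Riemannian gradient tracking by \citet{chen2021}, and uses Lemma~5.1, Lemma~E.2 and the proof of Theorem~5.2 of that paper. That analysis in turn needs the local linear consensus theorem of \citet{chen2021local}. Most of the effort goes into the induced arithmetic mean of the iterates. One has to keep the agents in two neighborhoods of this moving point, contract their distance to it, and estimate its displacement accurately enough to obtain descent.

Later work treats related methods without preconditioners. \citet{deng2023} obtain a short consensus argument from proximal smoothness. They use a projected update and more communication rounds, and they need a second-order expansion of the projection and a second-order comparison of the Euclidean and induced means. \citet{hudeng2024} allow one communication round, in a neighborhood whose radius per agent shrinks as $N$ grows.

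The ingredients used below have precedents. Summing the global objective over the local iterates appears in the Euclidean analysis of \citet{sun2019}. On manifolds, the closest work is that of \citet{sahinoglu2026}. They use this potential for gradient tracking under geodesic convexity, assuming that the trajectory stays in a regular region and using a contraction theorem for the Fr\'echet variance. \citet{nguyen2027} also replace the averaged dynamics by a network potential. Contraction of the diameter under a stochastic matrix is due to \citet{dobrushin1956}, and \citet{ha2022} use the diameter for continuous-time consensus on the Stiefel manifold. The summation of perturbed linear recursions is standard in gradient tracking \citep{xu2015}.

\subsection{Our contributions}
\begin{itemize}
\item We prove the convergence theorem (Theorem~\ref{thm:main}) from two elementary lemmas. The main observation is that the polar retraction is nonexpansive even between different base points, so that Dobrushin's estimate applies directly to the iterates. The resulting inequality \eqref{eq:D} replaces both the manifold consensus theorem and the invariance of the two neighborhoods. Descent is proved at the agents' own iterates, where the tangent projections drop out and the preconditioners of different agents never have to be compared. Nothing about the induced mean is used beyond its definition.
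\item The hypotheses are weaker than the original ones. Any $\alpha\in(0,1]$ is allowed, the initial points need only have diameter at most $1/2$, and the Kronecker factors need only be bounded.
\item We correct the Grassmann case. In the notation of \citet{hu2023}, the consensus term on $\Gr(n,d)$ is projected by $I-\Theta\Theta^\top$. Proposition~\ref{prop:counter} shows that the claimed gradient bound fails for this update. It holds once this one projection is replaced by the Stiefel projection. The counterexample plays no part in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Notation}
The symbols $\|\cdot\|$ and $\iprod{\cdot}{\cdot}$ stand for the Frobenius norm and inner product, $\|\cdot\|_2$ is the spectral norm, and $\sym(S)=(S+S^\top)/2$. Matrices of order $nd$ act on $\R^{n\times d}$ through vectorization. For a family $\mathbf{z}=(z_1,\ldots,z_N)$ of matrices, put $\diam\mathbf{z}=\max_{i,j}\|z_i-z_j\|$. The entries of $W^t$ are $w^t_{ij}$, and $(W^t\mathbf{z})_i=\sum_jw^t_{ij}z_j$.

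\section{Preliminaries}
\subsection{Manifold optimization}\label{sec:manifold}
Let $\St=\St(n,d)=\{X\in\R^{n\times d}:X^\top X=I\}$. Its tangent space at $X$ is $T_X=\{\xi:\sym(X^\top\xi)=0\}$. The orthogonal projection onto $T_X$ and the polar retraction are
\[
P_XZ=Z-X\sym(X^\top Z),\qquad R_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}.
\]
In particular $P_XX=0$, and $\grad h(X)=P_X\nabla h(X)$.

A function $h$ on $\Gr(n,d)$ is a function on $\St$ with $h(XO)=h(X)$ for all orthogonal $O$. Differentiating at $O=I$ shows that $X^\top\nabla h(X)$ is symmetric. Hence $P_X\nabla h(X)=(I-XX^\top)\nabla h(X)$, that is, the Stiefel and Grassmann gradients coincide. Let $\Pi_X=P_X$ if $\calM=\St$, and let $\Pi_X=I-XX^\top$ be the horizontal projection if $\calM=\Gr(n,d)$. In both cases $\Pi_X$ is an orthogonal projection onto a subspace of $T_X$ that contains $\grad\varphi(X)$.

\subsection{Stationarity measure}
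For $\bT=(\Theta_1,\ldots,\Theta_N)\in\St^N$, the induced arithmetic mean $\bar\Theta$ is a minimizer of $\sum_i\|\Theta_i-U\|^2$ over $U\in\St$, and $\bar\bT=(\bar\Theta,\ldots,\bar\Theta)$. Stationarity is measured by $\frac1N\|\bT-\bar\bT\|^2$ and $\|\grad\varphi(\bar\Theta)\|^2$. Comparison with $U=\Theta_1$ gives
\begin{equation}\label{eq:mean}
\frac1N\|\bT-\bar\bT\|^2=\frac1N\sum_{i=1}^N\|\Theta_i-\bar\Theta\|^2\le(\diam\bT)^2.
\end{equation}

\section{Decentralized Riemannian natural gradient method}
\subsection{The DRNGD algorithm}
Fix a mixing matrix $W$, a number $t$ of communication rounds, step sizes $\alpha,\beta>0$ and a damping parameter $\lambda>0$. We say that $\mathbf{z}_k$ \emph{tracks} $\mathbf{u}_k$ if
\begin{equation}\label{eq:track}
\mathbf{z}_0=\mathbf{u}_0,\qquad \mathbf{z}_{k+1}=W^t\mathbf{z}_k+\mathbf{u}_{k+1}-\mathbf{u}_k.
\end{equation}
At its iterate $\Theta_{i,k}\in\St$, agent $i$ computes $g_{i,k}=\grad f_i(\Theta_{i,k})$ and two positive semidefinite matrices $\hat A_{i,k}\in\R^{d\times d}$ and $\hat B_{i,k}\in\R^{n\times n}$. These are local averages of $AA^\top$ and $BB^\top$, where $BA^\top$ approximates the gradient of one sample. The variables $y_{i,k}$, $\bar A_{i,k}$, $\bar B_{i,k}$ track $g_{i,k}$, $\hat A_{i,k}$, $\hat B_{i,k}$, respectively.\footnote{Thus $y_{i,0}=g_{i,0}$, as in Section~3.1 of \citet{hu2023}. Their pseudocode prints the Euclidean gradient at this point.} Either factor may also be left untracked, so that $\bar A_{i,k}=\hat A_{i,k}$ or $\bar B_{i,k}=\hat B_{i,k}$ for all $i,k$.

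Let $[S\,|\,S']$ equal $S$ if $S\succeq\sqrt\lambda I$, and $S'+\sqrt\lambda I$ otherwise. The switching rule for the local RFIM reads
\begin{equation}\label{eq:F}
F_{i,k}=[\bar A_{i,k}\,|\,\hat A_{i,k}]\otimes[Q\bar B_{i,k}Q\,|\,Q\hat B_{i,k}Q].
\end{equation}
Here $Q=Q(\Theta_{i,k})$ is a projection matrix such as $I-\Theta_{i,k}\Theta_{i,k}^\top$. We use only that $Q$ is symmetric with $\|Q\|_2\le1$. The update is
\begin{equation}\label{eq:update}
\begin{aligned}
d_{i,k}&=\Pi_{\Theta_{i,k}}(F_{i,k}^{-1}y_{i,k}),\\
\xi_{i,k}&=\alpha P_{\Theta_{i,k}}\Big(\sum_{j=1}^Nw^t_{ij}\Theta_{j,k}\Big)-\beta d_{i,k},\qquad
\Theta_{i,k+1}=R_{\Theta_{i,k}}(\xi_{i,k}).
\end{aligned}
\end{equation}

\subsection{Convergence analysis}\label{sec:con}
\begin{assum}\label{as:W}
The matrix $W$ is symmetric, nonnegative and doubly stochastic, with second largest singular value $\sigma_2<1$.
\end{assum}

\begin{assum}\label{as:f}
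Each $\nabla f_i$ is $L_g$-Lipschitz. There are constants $C_g,C_a,C_b>0$ such that $\|\nabla f_i\|\le C_g$ on $\St$, and the local factors computed at any point of $\St$ satisfy $\|\hat A_{i,k}\|\le C_a^2$ and $\|\hat B_{i,k}\|\le C_b^2$.
\end{assum}

Both follow from the hypotheses of \citet{hu2023}, where $\|A\|\le C_a$, $\|B\|\le C_b$, and the condition on $t$ requires $\sigma_2<1$. Put $L=L_g+2C_g$. The two lemmas and the theorem below are proved in Appendix~\ref{app:proofs}.

\begin{lem}\label{lem:geo}
Under Assumption~\ref{as:f}, for $X,X'\in\St$, $\xi\in T_X$ and $\xi'\in T_{X'}$,
\begin{enumerate}
\item[(a)] $\|P_XX'-(X'-X)\|\le\frac12\|X'-X\|^2$;
\item[(b)] $\|R_X(\xi)-R_{X'}(\xi')\|\le\|(X+\xi)-(X'+\xi')\|$, and in particular $\|R_X(\xi)-X\|\le\|\xi\|$;
\item[(c)] $\varphi(R_X(\xi))\le\varphi(X)+\iprod{\grad\varphi(X)}{\xi}+L\|\xi\|^2$;
\item[(d)] $\|\grad f_i(X)-\grad f_i(X')\|\le L\|X-X'\|$.
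\end{enumerate}
\end{lem}

Parts (a), (c) and (d) are standard; compare \citet{chen2021}. Part (b) reflects the fact that $R_X(\xi)$ is the projection of $X+\xi$ onto the convex set $\{Z:\|Z\|_2\le1\}$. Its case $\xi'=0$ is Lemma~1 of \citet{li2021}, which is the form used by \citet{chen2021}.

\begin{lem}\label{lem:mix}
Suppose that Assumption~\ref{as:W} holds and $\sigma_2^t\le1/(2\sqrt N)$.
\begin{enumerate}
\item[(a)] $\diam(W^t\mathbf{z})\le\frac38\diam\mathbf{z}$ for every $\mathbf{z}$.
\item[(b)] If $\mathbf{z}_k$ tracks $\mathbf{u}_k$, then $\sum_iz_{i,k}=\sum_iu_{i,k}$ and
\[
\diam\mathbf{z}_{k+1}\le\tfrac12\diam\mathbf{z}_k+2\max_i\|u_{i,k+1}-u_{i,k}\|.
\]
If moreover $\|u_{i,k}\|\le M$ for all $i,k$, then $\|z_{i,k}\|\le9M$ for all $i,k$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:W} and~\ref{as:f} hold, and let $\sigma_2^t\le1/(2\sqrt N)$, $0<\alpha\le1$ and $D_0:=\diam\bT_0\le1/2$. Put $\rho=1-\alpha/8$ and $\Delta=1+\varphi(\bar\Theta_0)-\inf_{\calM}\varphi$. There are $\bar\beta,C>0$, depending only on $\alpha,\lambda,L_g,C_g,C_a,C_b$, such that for all $\beta\in(0,\bar\beta]$ and $K\ge1$ the iterates \eqref{eq:update} satisfy
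\begin{align*}
\min_{K/2\le k\le K}\frac1N\|\bT_k-\bar\bT_k\|^2&\le\frac{C(\Delta\beta+\rho^KD_0^2)}{K},\\
\min_{K/2\le k\le K}\|\grad\varphi(\bar\Theta_k)\|^2&\le\frac{C\Delta}{\beta K}.
\end{align*}
\end{thm}

\begin{remark}
The condition on $t$ is the original one, $t\ge\lceil\log_{\sigma_2}(1/(2\sqrt N))\rceil$. In the neighborhood $\mathcal{N}$ of \citet{hu2023} every agent is within $1/6$ of the mean, so $\bT_0\in\mathcal{N}$ implies $D_0\le1/3$.

Their algorithm starts all agents at one point. Then $D_0=0$, and the bounds are $\mathcal{O}(\beta/K)$ and $\mathcal{O}(1/(\beta K))$ for every $K\ge1$. For any other start in $\mathcal{N}$ the second bound is unchanged, and the first is $\mathcal{O}(\beta/K)$ as soon as $K\ge(8/\alpha)\log(1/\beta)$. Some transient is unavoidable if $C$ is independent of $\beta$. Indeed, for zero losses the iterates do not depend on $\beta$, and $\diam\bT_1\ge(1-2\alpha)D_0$, which is positive when $\alpha<1/2$ and $D_0>0$.
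\end{remark}

On the Stiefel manifold, and on $\Gr(n,1)$, the projections $P$ and $\Pi$ agree. For $\Gr(n,d)$ with $d\ge2$, \citet{hu2023} use $I-\Theta\Theta^\top$ in the consensus term as well. This projection does not detect a difference between two bases of the same subspace. The tracker then averages gradients written in different bases, and that average can vanish at a nonstationary point. Appendix~\ref{app:counter} shows that this really happens.

\begin{prop}\label{prop:counter}
Replace $P_{\Theta_{i,k}}$ in \eqref{eq:update} by $I-\Theta_{i,k}\Theta_{i,k}^\top$. Fix $\alpha\in(0,1]$, $\sigma_2\in(0,1)$, $t\ge1$ and $\lambda=1$. There is a family of two-agent least-squares problems on $\Gr(4,2)$, with exact affine factors $A,B$ and with the same Lipschitz constants and bounds throughout the family, that has the following property. For every sufficiently small $\beta>0$, some member of the family and some common starting point give
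\[
\inf_{k\ge0}\|\grad\varphi(\bar\Theta_k)\|>0.
\]
\end{prop}

\section{Concluding remarks}
The convergence of DRNGD reduces to one inequality each for the diameter of the iterates, the diameter of the trackers and the average objective value. The Fisher structure enters only through the bounds \eqref{eq:bounds}. The same proof therefore applies to any symmetric preconditioners obeying such bounds, including the identity, which gives the gradient tracking method of \citet{chen2021}. On the Grassmann manifold, Proposition~\ref{prop:counter} shows that the consensus step of DRNGD has to align the bases as well as the subspaces.

\begin{thebibliography}{99}
\bibitem[Chen et~al.(2021a)]{chen2021}
S.~Chen, A.~Garcia, M.~Hong and S.~Shahrampour.
Decentralized Riemannian gradient descent on the Stiefel manifold.
In \emph{ICML}, 2021. arXiv:2102.07091.

\bibitem[Chen et~al.(2021b)]{chen2021local}
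S.~Chen, A.~Garcia, M.~Hong and S.~Shahrampour.
On the local linear rate of consensus on the Stiefel manifold.
arXiv:2101.09346, 2021.

\bibitem[Deng and Hu(2023)]{deng2023}
K.~Deng and J.~Hu.
Decentralized projected Riemannian gradient method for smooth optimization on compact submanifolds.
arXiv:2304.08241, 2023.

\bibitem[Dobrushin(1956)]{dobrushin1956}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains. I.
\emph{Theory of Probability and Its Applications}, 1:65--80, 1956.

\bibitem[Ha et~al.(2022)]{ha2022}
S.-Y. Ha, M.~Kang and D.~Kim.
Emergent behaviors of high-dimensional Kuramoto models on Stiefel manifolds.
\emph{Automatica}, 136, 2022.

\bibitem[Hu and Deng(2024)]{hudeng2024}
J.~Hu and K.~Deng.
Improving the communication in decentralized manifold optimization through single-step consensus and compression.
arXiv:2407.08904, 2024.

\bibitem[Hu et~al.(2023)]{hu2023}
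J.~Hu, K.~Deng, N.~Li and Q.~Li.
Decentralized Riemannian natural gradient methods with Kronecker-product approximations.
arXiv:2303.09611, 2023. All references are to this preprint.

\bibitem[Li et~al.(2021)]{li2021}
X.~Li, S.~Chen, Z.~Deng, Q.~Qu, Z.~Zhu and A.~M.-C. So.
Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods.
\emph{SIAM Journal on Optimization}, 31:1605--1634, 2021.

\bibitem[Nguyen and Uribe(2027)]{nguyen2027}
D.~T. Nguyen and C.~A. Uribe.
On the finite-time analysis of intrinsic decentralized Riemannian optimization.
arXiv:2612.47449, 2027.

\bibitem[Sahinoglu et~al.(2026)]{sahinoglu2026}
E.~Sahinoglu, Z.~Cai and S.~Shahrampour.
Hybrid Riemannian gradient tracking for decentralized geodesically convex optimization.
arXiv:2612.38385, 2026.

\bibitem[Sun et~al.(2019)]{sun2019}
Y.~Sun, A.~Daneshmand and G.~Scutari.
Distributed optimization based on gradient-tracking revisited: enhancing convergence rate via surrogation.
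arXiv:1905.02637, 2019.

\bibitem[Xu et~al.(2015)]{xu2015}
J.~Xu, S.~Zhu, Y.~C. Soh and L.~Xie.
Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes.
In \emph{IEEE Conference on Decision and Control}, 2015.
\end{thebibliography}

\appendix
\section{Proofs in Subsection~\ref{sec:con}}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:geo}}
\begin{proof}
For $X,X'\in\St$ we have
\begin{equation}\label{eq:id}
I-\sym(X^\top X')=\tfrac12(X'-X)^\top(X'-X)\succeq0.
\end{equation}
Since $P_XX'-(X'-X)=X(I-\sym(X^\top X'))$, this proves (a).

Put $U=R_X(\xi)$ and $S=(I+\xi^\top\xi)^{1/2}-I$, so that $X+\xi=U+US$ and $0\preceq S\preceq\frac12\xi^\top\xi$. Define $U'$ and $S'$ likewise. By \eqref{eq:id},
\[
\iprod{US}{U-U'}=\iprod{S}{I-\sym(U^\top U')}\ge0,
\]
and in the same way $\iprod{U'S'}{U'-U}\ge0$. Adding these gives $\iprod{(X+\xi)-(X'+\xi')}{U-U'}\ge\|U-U'\|^2$, and the Cauchy--Schwarz inequality proves (b).

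For (c), use $U-X=\xi-US$, $\|US\|\le\frac12\|\xi\|^2$ and $\|U-X\|\le\|\xi\|$ to get
\[
\varphi(U)-\varphi(X)\le\iprod{\nabla\varphi(X)}{U-X}+\tfrac{L_g}2\|U-X\|^2
\le\iprod{\grad\varphi(X)}{\xi}+\tfrac{C_g+L_g}2\|\xi\|^2.
\]
Finally, the formula for $P_X$ gives $\|P_XZ-P_{X'}Z\|\le2\|X-X'\|\|Z\|$, which implies (d).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
Let $c=W^t(e_i-e_j)$, where $e_i,e_j$ are coordinate vectors. Its entries sum to zero, and $\sum_l|c_l|\le\sqrt N\,\sigma_2^t\sqrt2\le3/4$. So its positive and negative parts have the same mass $\mu\le3/8$. Then $(W^t\mathbf{z})_i-(W^t\mathbf{z})_j=\sum_lc_lz_l$ is $\mu$ times a difference of two convex combinations of the $z_l$. This proves (a).

The first two claims of (b) follow from \eqref{eq:track}, double stochasticity and (a). If all $\|u_{i,k}\|\le M$, induction gives $\diam\mathbf{z}_k\le8M$. The average of the $z_{i,k}$ has norm at most $M$, so $\|z_{i,k}\|\le9M$.
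\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Below, $C$ denotes constants that depend only on the parameters listed in the theorem. Assume that $\beta\le\min\{1,\alpha\lambda/(288C_g)\}$, and put
\[
D_k=\diam\bT_k,\quad E_k=\diam\mathbf{y}_k,\quad Y_k=\max_i\|y_{i,k}\|,\quad s_k=\frac{\beta Y_k}{\lambda},\quad
\Phi_k=\frac1N\sum_{i=1}^N\varphi(\Theta_{i,k}).
\]
Lemma~\ref{lem:mix}(b) gives $Y_k\le9C_g$, $\|\bar A_{i,k}\|\le9C_a^2$ and $\|\bar B_{i,k}\|\le9C_b^2$. Hence $s_k\le9C_g\beta/\lambda\le\alpha/32$, and by \eqref{eq:F},
\begin{equation}\label{eq:bounds}
\lambda I\preceq F_{i,k}\preceq\kappa I,\qquad\kappa:=(9C_a^2+\sqrt\lambda)(9C_b^2+\sqrt\lambda).
\end{equation}
Thus $\beta\|d_{i,k}\|\le s_k$, and $\|\xi_{i,k}\|\le D_k+s_k$ because $P_XX=0$. Also, each $y_{i,k}$ is within $E_k$ of $\frac1N\sum_jy_{j,k}=\frac1N\sum_j\grad f_j(\Theta_{j,k})$. So Lemma~\ref{lem:geo}(d) and \eqref{eq:mean} give
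\begin{equation}\label{eq:err}
\|\grad\varphi(U)-y_{i,k}\|\le E_k+LD_k\qquad\text{for }U\in\{\Theta_{i,k},\bar\Theta_k\}.
\end{equation}

\emph{Step 1: disagreement.} By Lemma~\ref{lem:geo}(a), the point $\Theta_{i,k}+\xi_{i,k}$ is within $\frac\alpha2D_k^2+s_k$ of $(1-\alpha)\Theta_{i,k}+\alpha(W^t\bT_k)_i$. Lemmas~\ref{lem:geo}(b) and~\ref{lem:mix}(a) therefore give $D_{k+1}\le(1-\frac58\alpha)D_k+\alpha D_k^2+2s_k$. If $D_k\le1/2$, this yields
\begin{equation}\label{eq:D}
D_{k+1}\le\rho D_k+2s_k\le\tfrac12.
\end{equation}
By induction, \eqref{eq:D} holds for all $k$. Lemma~\ref{lem:mix}(b) and Lemma~\ref{lem:geo}(b),(d) give
\begin{equation}\label{eq:E}
E_{k+1}\le\tfrac12E_k+2L(D_k+s_k),\qquad E_0\le2C_g.
\end{equation}

\emph{Step 2: descent.} Fix $k$ and let $G_i=\grad\varphi(\Theta_{i,k})$. Both projections in \eqref{eq:update} fix $G_i$, and $\iprod{G_i}{\Theta_{i,k}}=0$. Hence
\[
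\iprod{G_i}{\xi_{i,k}}=\alpha\sum_jw^t_{ij}\iprod{G_i}{\Theta_{j,k}-\Theta_{i,k}}-\beta\iprod{G_i}{F_{i,k}^{-1}y_{i,k}}.
\]
For the first term, the symmetry of $W^t$ gives
\[
\frac1N\sum_{i,j}w^t_{ij}\iprod{G_i}{\Theta_{j,k}-\Theta_{i,k}}
=\frac1{2N}\sum_{i,j}w^t_{ij}\iprod{G_i-G_j}{\Theta_{j,k}-\Theta_{i,k}}\le\frac L2D_k^2.
\]
For the second, \eqref{eq:bounds}, \eqref{eq:err} and $Y_k\le\|y_{i,k}\|+E_k$ give
\[
\beta\iprod{G_i}{F_{i,k}^{-1}y_{i,k}}\ge\frac\beta\kappa\|y_{i,k}\|^2-(E_k+LD_k)s_k
\ge\frac\beta\kappa\Big(\frac{Y_k^2}2-E_k^2\Big)-(E_k+LD_k)s_k.
\]
Averaging Lemma~\ref{lem:geo}(c) over the agents, we obtain
\begin{equation}\label{eq:Phi}
\Phi_{k+1}\le\Phi_k-\frac\beta{2\kappa}Y_k^2+C(D_k^2+E_k^2+s_k^2).
\end{equation}

\emph{Step 3: summation.} If nonnegative sequences satisfy $a_{k+1}\le ra_k+b_k$ with $0\le r<1$, the triangle inequality in $\ell^2$ gives
\begin{equation}\label{eq:l2}
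(1-r)\Big(\sum_{k=m}^Ka_k^2\Big)^{1/2}\le a_m+\Big(\sum_{k=m}^Kb_k^2\Big)^{1/2}.
\end{equation}
Applying this to \eqref{eq:D} and then to \eqref{eq:E}, we find
\begin{equation}\label{eq:sum}
\sum_{k=0}^K(D_k^2+E_k^2+s_k^2)\le C+C\beta^2\sum_{k=0}^KY_k^2.
\end{equation}
Smoothness of $\varphi$ and \eqref{eq:mean} give $\Phi_0\le\varphi(\bar\Theta_0)+C_g+L_g$. Summing \eqref{eq:Phi} therefore yields $\beta\sum_{k=0}^KY_k^2\le C_1\Delta+C_1\beta^2\sum_{k=0}^KY_k^2$ for a constant $C_1$ of the same kind as $C$. If in addition $\beta\le1/(2C_1)$, then
\begin{equation}\label{eq:Y}
\sum_{k=0}^KY_k^2\le\frac{2C_1\Delta}\beta,\qquad\text{and so}\qquad\sum_{k=0}^Ks_k^2\le C\Delta\beta.
\end{equation}

Let $m=\lceil K/2\rceil$. From \eqref{eq:D} and $s_k\le C\beta$ we get $D_m\le\rho^mD_0+C\beta$. Then \eqref{eq:mean}, \eqref{eq:l2} and \eqref{eq:Y} give
\[
\sum_{k=m}^K\frac1N\|\bT_k-\bar\bT_k\|^2\le\sum_{k=m}^KD_k^2\le C(\rho^KD_0^2+\Delta\beta),
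\]
while \eqref{eq:err}, \eqref{eq:sum} and \eqref{eq:Y} give
\[
\sum_{k=m}^K\|\grad\varphi(\bar\Theta_k)\|^2\le\sum_{k=0}^K(Y_k+E_k+LD_k)^2\le\frac{C\Delta}\beta.
\]
Each sum on the left has at least $K/2$ terms, and the theorem follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
The example starts two agents at distance about $\varepsilon$ from a minimizer. Their bases acquire a relative rotation of order $\varepsilon^2$, which the horizontal consensus step never removes.

\begin{proof}
\emph{The problem.} Identify $\R^4$ with $\mathbb{C}^2$, and represent the real $4\times2$ matrix $[z,\ii z]$ by $z\in\mathbb{C}^2$. A unit vector $z$ represents a point $\Theta\in\St(4,2)$. The matrix $Q=I-\Theta\Theta^\top$ acts as $I-zz^*$, and the polar factor is obtained by normalizing.

Let $u=(\cos\varepsilon,\ii\sin\varepsilon)$ and $x=I-uu^*$. Agent~1 has one sample, with input $x$ and label $\ell=0$, in the Gaussian model with mean $x\Theta$ and identity covariance. Up to a constant, $f_1(\Theta)=\frac12\|x\Theta\|^2$, which is a function on $\Gr(4,2)$. The sample gradient factors exactly, with $A=I_2$ and $B=x(x\Theta-\ell)$. Agent~2 has the complex conjugate input. Changing $\varepsilon$ only rotates the coordinates of each loss, so no Lipschitz constant or bound depends on $\varepsilon$.

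Since $Q\bar BQ$ is singular, rule \eqref{eq:F} always selects the local second factor. The direction of agent~1 is therefore $Qy/\omega$. Here $\omega=1+2|u^*z|^2$ for the RFIM, where $\hat B=2x$, and $\omega=1+|Qxz|^2$ for the empirical RFIM, where $\hat B=xzz^*x$. The argument covers both.

Let $W$ have eigenvalues $1$ and $\sigma_2$, and put $\sigma=\sigma_2^t$ and $a=\alpha(1-\sigma)\in(0,1)$. Start both agents at $(1,\varepsilon)/\sqrt{1+\varepsilon^2}$. The iterate and tracker of agent~2 remain the conjugates of the iterate $z$ and tracker $y$ of agent~1. Mixing thus keeps real parts and multiplies imaginary parts by $\sigma$.

\emph{The iteration in coordinates.} With $w\in\mathbb{C}$, $\psi\in\R$ and $\nu=\sqrt{1+|w|^2}$, write
\[
z=e^{\ii\psi}(1,w)/\nu,\qquad z^\perp=e^{\ii\psi}(-\overline w,1)/\nu.
\]
The gradient of agent~1 is
\begin{equation}\label{eq:g}
g=Qxz=\nu^{-2}\Big(w\cos2\varepsilon-\frac\ii2(1+w^2)\sin2\varepsilon\Big)z^\perp.
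\end{equation}
Its step is $\zeta z^\perp$, and one iteration reads
\begin{equation}\label{eq:coord}
\begin{gathered}
\zeta=-\ii ae^{-2\ii\psi}\nu^{-2}\im w-\frac\beta\omega(z^\perp)^*y,\qquad
w^+=\frac{w+\zeta}{1-\zeta\overline w},\qquad\psi^+=\psi+\arg(1-\zeta\overline w),\\
\re y=\re g,\qquad\im y^+=\sigma\im y+\im(g^+-g).
\end{gathered}
\end{equation}
For real $w=\tan\theta$, formula \eqref{eq:g} becomes
\begin{equation}\label{eq:greal}
g=\tfrac12e^{\ii\psi}(\sin2\theta\cos2\varepsilon-\ii\sin2\varepsilon)(-\sin\theta,\cos\theta).
\end{equation}
Hence $\re g=0$ at $w=w_*(\psi,\varepsilon):=\tan\theta_*$, where $\theta_*$ is the small solution of
\begin{equation}\label{eq:fixed}
\sin2\theta_*=-\tan\psi\,\tan2\varepsilon.
\end{equation}
Put $v=(w-w_*,\im y)\in\mathbb{C}\times\R^2$. The map \eqref{eq:coord} is real analytic in $(v,\psi,\varepsilon)$ near the origin. Every state with $v=0$ has $y=0$ and $\zeta=0$, and so is fixed.

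\emph{Convergence.} Let $h$ be the value of $\beta/\omega$ at the origin, so that $h=\beta/3$ or $h=\beta$, and let $\gamma=1-h$. Write $w=p+\ii q$ and $\im y=(c,b)$. To first order, $w_*=0$ and $g=(0,w-\ii\varepsilon)$. The linear part of the update of $v$ is therefore
\begin{equation}\label{eq:lin}
p^+=\gamma p,\qquad c^+=\sigma c,\qquad q^+=(1-a)q-hb,\qquad b^+=\sigma b+q^+-q.
\end{equation}
At $h=0$ the $(q,b)$ block has eigenvalues $1-a$ and $\sigma$. So for all small $\beta>0$ we have $\gamma\in(0,1)$, and \eqref{eq:lin} has spectral radius below $1$. Fix such a $\beta$.

In a suitable norm and near the origin, we then have $|v^+|\le\tau|v|$ for some $\tau<1$, and $|\zeta|+|\psi^+-\psi|=\mathcal{O}(|v|)$. Since $v_0=\mathcal{O}(\varepsilon)$ and $\psi_0=0$, induction shows that for small $|\varepsilon|$ the trajectory stays in this neighborhood. Uniformly in $k$, we have $v_k,\zeta_k=\mathcal{O}(\varepsilon\tau^k)$ and $\psi_k,w_k=\mathcal{O}(\varepsilon)$. By \eqref{eq:coord}, $\psi_{k+1}-\psi_k=\mathcal{O}(\varepsilon^2\tau^k)$. In particular, $\psi_k$ has a limit $\psi_\infty$.

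\emph{The limiting rotation.} Let $(p_k,q_k,b_k)$ solve \eqref{eq:lin} from $(1,0,-1)$. For each $k$ we have $p_k=\gamma^k$, $w_k=\varepsilon(p_k+\ii q_k)+\mathcal{O}(\varepsilon^2)$ and $\zeta_k=w_{k+1}-w_k+\mathcal{O}(\varepsilon^2)$. Dominated convergence gives
\[
\lim_{\varepsilon\to0}\frac{\psi_\infty}{\varepsilon^2}=\sum_{k\ge0}(p_{k+1}q_k-p_kq_{k+1})=(\gamma-\gamma^{-1})S_q,\qquad S_q:=\sum_{k\ge0}\gamma^kq_k.
\]
With $S_b=\sum_k\gamma^kb_k$, the recursions \eqref{eq:lin} give $(1-(1-a)\gamma)S_q=-h\gamma S_b$ and $(1-\sigma\gamma)S_b=hS_q-1$. Hence
\[
S_q=\frac{h\gamma}{(1-(1-a)\gamma)(1-\sigma\gamma)+h^2\gamma}>0,
\]
and $\psi_\infty\ne0$ for all small $\varepsilon\ne0$.

\emph{Conclusion.} The mean $\bar\Theta_k$ is represented by $\re z_k/|\re z_k|=(\cos\theta_k,\sin\theta_k)$, with $\theta_k$ small. The gradient of $\varphi$ there is the real part of \eqref{eq:greal} at $\psi=0$ and $\theta=\theta_k$, so it vanishes only if $\theta_k=0$. Now $\theta_k\to\theta_*(\psi_\infty,\varepsilon)$, which is nonzero by \eqref{eq:fixed}. Moreover, each $\theta_k=\gamma^k\varepsilon+\mathcal{O}(\varepsilon^2)$ is a nonconstant analytic function of $\varepsilon$, on an interval that does not depend on $k$. These functions together have only countably many zeros. For any other small $\varepsilon$ we get $\inf_k|\theta_k|>0$, and therefore $\inf_k\|\grad\varphi(\bar\Theta_k)\|>0$.
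\end{proof}

\end{document}
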